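\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\rank}{rank}

\title{Learning Low-Order Linear Dynamical Systems from Arbitrary Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm that takes arbitrary input--output trajectories and returns a stable linear dynamical system whose error is within a factor $1+\varepsilon$ of that of the best stable system with $k$ states. The returned system has $O(k^4/\varepsilon^3)$ states, and $O(k^3/\varepsilon^3)$ if there is a single input or output, whatever the length, dimension and conditioning of the data. It follows that these systems can be learned efficiently and agnostically under any distribution, from a number of trajectories logarithmic in their length $T$. Stability is essential: unless $\mathrm{FPT}=\mathrm{W}[1]$, no such guarantee is possible against systems of spectral radius $1+T^{\delta-1}$, for any $\delta>0$.
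\end{abstract}

\section{Introduction}

Let $(u^i,y^i)$, $i=1,\dots,N$, be trajectories of length $T$, with inputs $u^i_t\in\R^m$ and outputs $y^i_t\in\R^p$. A linear dynamical system of order $k$ maps an input sequence $u$ to the predictions
\[
\hat y_t=Cx_t+Du_t,\qquad x_{t+1}=Ax_t+Bu_t,\qquad x_0=0\in\R^k .
\]
We call it \emph{stable} if the spectral radius of $A$ is at most $1$, so that marginally stable systems are included. This paper concerns the problem
\begin{equation}\label{eq:erm}
\inf_{\substack{(A,B,C,D)\\ \text{stable, of order }k}}\ \sum_{i=1}^N\sum_{t=0}^{T-1}\|y^i_t-\hat y^i_t\|^2 .
\end{equation}
This is empirical risk minimization for linear recurrent networks, known in control as output-error identification \cite{Ljung}. The objective is non-convex in $A$. Fitting an unconstrained convolution kernel is a convex substitute, but it takes about $T\min(m,p)$ states and $Tmp$ parameters. Can an efficient algorithm compete with \eqref{eq:erm} on arbitrary data, using a number of states that depends only on $k$ and the accuracy?

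Existing guarantees restrict either the data or the system. Gradient descent \cite{HMR} and methods based on Hankel matrices \cite{BLMY,Lee,OO} have been analyzed for white inputs and outputs generated by a system of the model class. White inputs turn the problem into $H_2$ model reduction, for which there are local methods \cite{GAB}, algebraic methods \cite{HMC}, and semidefinite relaxations that are exact under additional conditions \cite{NI}. Spectral filtering \cite{HSZ} allows arbitrary bounded inputs, but requires a symmetric $A$ and has an additive error that depends on the norms of the system. Its extensions beyond symmetric matrices \cite{HLSZZ,RAH} address online prediction, where past outputs are available to the predictor. The classical prefiltering iterations \cite{SK,SM} apply to any data. For white inputs the error at their fixed points is bounded by a Hankel singular value \cite{RM}, which can be far larger than the optimal error. To our knowledge the question above has remained open, even for one input, one output and a constant approximation factor.

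We answer it positively, with factor $1+\varepsilon$ and in any dimension. The algorithm first computes one scalar denominator, by a power iteration on positive definite matrices. It then solves a reduced-rank regression in closed form. The first step combines the prefiltered equation error of \cite{SK,SM} with a fixed-point iteration similar to Tyler's \cite{Tyler}. The regression uses repeated poles, as do the generalized orthonormal bases of \cite{HVB}. The analysis rests on a bounded multiplier that cancels the unknown poles of the best system, and that is built from polynomials of the type studied in \cite{Halasz,LSV}. We also show that the answer becomes negative slightly beyond the stability boundary.

\section{Problem Statement and Solution}

We work in a Hilbert space, which covers finite trajectories and stationary processes at once. After fixing notation, we state the problem, the algorithm and the two main results.

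\subsection{Notations}

Let $\cH$ be a real Hilbert space and $Z$ an operator on $\cH$, playing the role of the unit delay, such that
\[
\|Z\|\le 1,\qquad \|(I-\alpha Z)^{-1}\|\le\tau\quad\text{for all complex }|\alpha|\le1 .
\]
For problem \eqref{eq:erm}, $\cH=\R^{NT}$ and $Z$ delays each trajectory by one step, inserting a zero at the start and dropping the last sample. Its $T$-th power vanishes, so we can take $\tau=T$.

Let $\D$ be the open unit disc. If $f$ is a real rational $p\times m$ matrix function without poles in $\D$, then $f(Z)$ maps $\cH^m$ to $\cH^p$, and we write $fx$ for $f(Z)x$. The matrix form of von Neumann's inequality \cite{Paulsen} states that
\begin{equation}\label{eq:vn}
\|f(z)\|\le c\ \text{ for almost all }|z|=1\qquad\Longrightarrow\qquad\|fx\|\le c\|x\| .
\end{equation}
For trajectories this is Parseval's identity followed by truncation.

We denote by $\cP_n$ the real polynomials of degree at most $n$, identified with their coefficient vectors in $\R^{n+1}$. A polynomial is \emph{outer} if it has no zero in $\D$. Let $X=\sum_i a_ia_i^\top$ be a nonzero positive semidefinite matrix of size $n+1$. By the Fej\'er--Riesz theorem there is a unique outer $q_X\in\cP_n$ with $q_X(0)>0$ and
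\[
|q_X(z)|^2=\sum_{j,l=0}^nX_{jl}z^{j-l}=\sum_i|a_i(z)|^2\qquad(|z|=1).
\]
We call $q_X$ the spectral factor of $X$.

\subsection{Optimization Problem}

Let $\cG_k$ be the set of transfer functions
\[
g(z)=D+zC(I-zA)^{-1}B
\]
of real stable systems of order at most $k$, with $m$ inputs and $p$ outputs. Given $u\in\cH^m$ and $y\in\cH^p$, the problem is to approach
\begin{equation}\label{eq:prob}
\opt_k=\inf_{g\in\cG_k}\|y-gu\| .
\end{equation}
For trajectories, $\opt_k^2$ is the value of \eqref{eq:erm}.

\subsection{Near-Optimal Solution}

Fix $k\ge1$ and $\varepsilon\in(0,1]$, and set
\[
n=k+\lceil 32k/\varepsilon^2\rceil,\quad s=\lceil 12k/\varepsilon\rceil,\quad L=ks,\quad d=n(L+1),\quad J=\lceil 2n\log_2(2\tau)\rceil .
\]
For an outer $q\in\cP_n$, define the prefiltered equation error
\begin{equation}\label{eq:E}
E_q(a)=\min_{b\in\cP_n^{p\times m}}\Big\|\frac aq\,y-\frac bq\,u\Big\|^2,\qquad a\in\cP_n .
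\end{equation}
This is a positive semidefinite quadratic form in $a$. Its matrix, also written $E_q$, is obtained by linear least squares, and $E_1$ refers to $q=1$. Lemma~\ref{lem:psi} below shows that all $E_q$ have the same kernel. When $E_1\succ0$ we may therefore define
\[
\Psi(X)=E_{q_X}^{-1},\qquad X\succ0 .
\]

\paragraph{Step 1 (denominator).}
If $E_1$ is singular, take a nonzero $a$ in its kernel and set $X=aa^\top$. Otherwise set
\begin{equation}\label{eq:iter}
X_0=E_1^{-1},\qquad X_{j+1}=\Psi(X_j),\qquad \lambda=\lambda_{\max}(X_0X_J^{-1})^{1/J},\qquad X=\sum_{j=0}^{J-1}\lambda^jX_j .
\end{equation}
In both cases let $q=q_X$ and $Q=q^{L+1}$.

\paragraph{Step 2 (numerator).}
Return a minimizer $\hat g$ of $\|y-gu\|$ among the functions
\begin{equation}\label{eq:family}
g(z)=D+\frac1{Q(z)}\sum_{j=1}^dM_jz^j,\qquad M=[M_1\ \cdots\ M_d]\in\R^{p\times md},\quad\rank M\le k .
\end{equation}
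Its closed form is recalled in Section~\ref{sec:rrr}.

\medskip
The guarantee is as follows. It is proved in Section~\ref{sec:proof1}.

\begin{theorem}\label{thm:main}
For all $u\in\cH^m$ and $y\in\cH^p$, the function $\hat g$ belongs to $\cG_\ell$ with
\[
\ell=\min(k,m,p)\,d=O\big(\min(k,m,p)\,k^3/\varepsilon^3\big),
\]
and
\[
\|y-\hat gu\|\le(1+\varepsilon)\,\opt_k .
\]
Computing $\hat g$ takes $O(k\varepsilon^{-2}\log(2\tau))$ stages. Each stage consists of forming a Gram matrix of filtered components of $u$ and $y$, a spectral factorization of degree $n$, and matrix products, pseudo-inverses and eigendecompositions of size $\mathrm{poly}(k,m,p,1/\varepsilon)$.
\end{theorem}

For trajectories each Gram matrix costs polynomially many arithmetic operations. Finite precision is treated in Section~\ref{sec:bits}.

\begin{remark}[Slightly unstable systems]\label{rem:unstable}
For trajectories, let $\rho=1+\varepsilon/T$ and multiply $u_t$ and $y_t$ by $\rho^{-t}$. This replaces $g(z)$ by $g(z/\rho)$ and changes every error by a factor between $e^{-\varepsilon}$ and $1$. Theorem~\ref{thm:main} therefore holds, with factor $(1+\varepsilon)e^\varepsilon$, when both systems are allowed spectral radius $1+\varepsilon/T$.
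\end{remark}

The second result shows that the exponent of $T$ in this remark is optimal. It is proved in Section~\ref{sec:proof2}.

\begin{theorem}\label{thm:hard}
Fix $\delta\in(0,1)$, $c\ge1$ and a computable function $f$. For trajectories of length $T$, let $\opt_k^\delta$ be the infimum of $\|y-gu\|$ over systems of order at most $k$ and spectral radius at most $1+T^{\delta-1}$. Unless $\mathrm{FPT}=\mathrm{W}[1]$, no polynomial-time algorithm, given $k$ and rational trajectories with $p=1$, always returns a system of order at most $f(k)$, of any spectral radius, with error at most $c\cdot\opt_k^\delta+1/4$.
\end{theorem}

\section{Particularizations}

\subsection{Distribution-Free Agnostic Learning}

Let $(u,y)$ have an arbitrary distribution on $(\R^m)^T\times([-1,1]^p)^T$. The risk of a system is $\mathcal R(g)=\mathbb E\,\|y-gu\|^2/(pT)$. Let $\overline{\mathcal R}(g)$ be the risk after each predicted coordinate is clipped to $[-1,1]$.

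\begin{corollary}\label{cor:pac}
If $\hat g$ is computed from $N$ independent trajectories, then
\[
\mathbb E\,\overline{\mathcal R}(\hat g)\le(1+\varepsilon)^2\inf_{g\in\cG_k}\mathcal R(g)
+O\Bigg(\sqrt{\frac{(mp+kp+mk^4/\varepsilon^3)\log(2T)}{N}}\Bigg),
\]
with an absolute implied constant.
\end{corollary}

\begin{proof}
Normalize $Q(0)=1$ and write $M$ as the product of a $p\times k$ and a $k\times md$ matrix. With $Q\in\cP_d$ left free, the family \eqref{eq:family} has $w=mp+kp+kmd+d$ real parameters. Fix a time $t$ and an output coordinate. For each input sequence, the corresponding prediction is a polynomial of degree at most $T+1$ in the parameters. These predictions therefore form a class of pseudo-dimension $V=O(w\log(2T))$ \cite{GJ}, and clipping does not increase it.

For a $[-1,1]$-valued class of pseudo-dimension $V$, the expected supremum of the difference between true and empirical squared loss is $O(\sqrt{V/N})$ \cite[Theorems 2.6.7 and 2.14.1]{VW}. Averaging over times and coordinates gives the same bound for $\overline{\mathcal R}$. Clipping can only reduce the empirical loss. By Theorem~\ref{thm:main}, the empirical loss of $\hat g$ is at most $(1+\varepsilon)^2$ times that of any fixed $g\in\cG_k$, whose expectation is $\mathcal R(g)$.
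\end{proof}

Since $\mathcal R(0)\le1$, an excess risk of $O(\varepsilon)$ is reached in polynomial time from $\mathrm{poly}(k,m,p,1/\varepsilon)\log(2T)$ trajectories. No excitation, mixing, noise model, spectral gap or bound on the system matrices is assumed.

\subsection{Reduced-Order Filtering}\label{sec:filter}

Let $(u_t,y_t)_{t\in\mathbb Z}$ be jointly wide-sense stationary. Let $\cH$ be the closed span of their coordinates and $U$ the unitary delay operator. For any $\rho\in(0,1)$, apply Theorem~\ref{thm:main} to $(u_0,y_0)$ with $Z=\rho U$ and $\tau=1/(1-\rho)$. The operators $g(Z)$, $g\in\cG_k$, are exactly the causal filters with at most $k$ states and spectral radius at most $\rho$. We obtain a filter with $\ell$ states and the same bound on the spectral radius, whose root mean square error is within $1+\varepsilon$ of the best of them.

If the processes are generated by a known state-space model, the Gram matrices are solutions of Lyapunov equations. This gives a global guarantee for the reduced-order state estimation problem of \cite{BH}. The order $\ell$ depends neither on the size of that model nor on $\rho$, and the number of stages is logarithmic in $1/(1-\rho)$.

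\subsection{Frequency-Weighted Model Reduction}

In Section~\ref{sec:filter}, let $u$ be white noise passed through a filter $W$, and let $y$ be $u$ passed through a filter $G$. The error of a filter $g$ is then $\|(G-g)W\|_{H_2}$, the $H_2$ version of the input-weighted reduction problem of \cite{Enns}. Neither the approximation factor nor $\ell$ depends on the order or the condition number of $W$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

Throughout the proof we fix a competitor $g^\star=D^\star+zC^\star(I-zA^\star)^{-1}B^\star\in\cG_k$, padded so that $A^\star$ is $k\times k$. Let $\alpha_1,\dots,\alpha_k$ be the eigenvalues of $A^\star$, and set
\[
e^\star=y-g^\star u,\qquad \chi(z)=\det(I-zA^\star)=\prod_{j=1}^k(1-\alpha_jz),\qquad S=\chi\,\cP_{n-k}\subseteq\cP_n .
\]
The space $S$ has dimension $n'=n+1-k$. By Cramer's rule,
\begin{equation}\label{eq:cramer}
\chi g^\star\in\cP_k^{p\times m}.
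\end{equation}
We will show that $\|y-\hat gu\|\le(1+\varepsilon)\|e^\star\|$. Since $\chi(Z)$ is invertible, the error of the system with state matrix $tA^\star$ tends to $\|e^\star\|$ as $t\uparrow1$. We may thus assume that $|\alpha_j|<1$ for all $j$.

\subsection{The Denominator $q$}

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item[(i)] For every outer $q\in\cP_n$, we have $4^{-n}E_1\preceq q(0)^2E_q\preceq\tau^{2n}E_1$.
\item[(ii)] If $E_1\succ0$, then $\Psi(cX)=c\Psi(X)$ and $\Psi(X'+X'')\succeq\Psi(X')+\Psi(X'')$ for all $c>0$ and $X,X',X''\succ0$.
\item[(iii)] Let $X\succ0$, and let $a_1,\dots,a_{n'}$ be a basis of $S$ that is orthonormal for the inner product defined by $X^{-1}$. Then $\sum_{i=1}^{n'}E_{q_X}(a_i)\le\|e^\star\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The polynomial $q/q(0)$ is a product of $n$ factors $1-\alpha z$ with $|\alpha|\le1$. Evaluated at $Z$, each factor has norm at most $2$ and an inverse of norm at most $\tau$. Apply these bounds to $ay-bu$ and minimize over $b$.

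(ii) Homogeneity follows from $q_{cX}=\sqrt c\,q_X$. Let $q',q'',q$ be the spectral factors of $X',X'',X'+X''$. The row $(q'/q,\ q''/q)$ has norm $1$ on the circle. By \eqref{eq:vn}, for all $r',r''\in\cH^p$,
\[
\Big\|\frac1q(r'+r'')\Big\|^2\le\Big\|\frac1{q'}r'\Big\|^2+\Big\|\frac1{q''}r''\Big\|^2 .
\]
Hence $E_q(a'+a'')\le E_{q'}(a')+E_{q''}(a'')$. The minimum of the right-hand side subject to $a'+a''=a$ is $a^\top(E_{q'}^{-1}+E_{q''}^{-1})^{-1}a$. Inverting the resulting matrix inequality proves the claim.

(iii) Complete the basis to an orthonormal basis $a_1,\dots,a_{n+1}$ of $\cP_n$. Then $X=\sum_{i=1}^{n+1}a_ia_i^\top$, so the column $(a_i/q_X)_{i\le n'}$ has norm at most $1$ on the circle. For $i\le n'$, \eqref{eq:cramer} shows that $b=a_ig^\star$ is admissible in \eqref{eq:E}. This gives $E_{q_X}(a_i)\le\|(a_i/q_X)e^\star\|^2$. Sum over $i$ and use \eqref{eq:vn}.
\end{proof}

From now on $X$ and $q$ are those computed in Step 1. The next statement splits $|q|^2$ into multiples of $\chi$ and at most $k$ terms with very small equation error.

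\begin{proposition}\label{prop:split}
There are polynomials $a_i\in\cP_n$, indexed by a disjoint union $\mathcal I\cup\mathcal I'$ with $|\mathcal I|\le k$, such that $a_i\in S$ for $i\in\mathcal I'$ and
\begin{equation}\label{eq:split}
\sum_{i\in\mathcal I\cup\mathcal I'}|a_i|^2=|q|^2\ \text{ on the circle},\qquad
\sum_{i\in\mathcal I}E_q(a_i)\le\frac{\varepsilon^2}{16}\,\|e^\star\|^2 .
\end{equation}
\end{proposition}

\begin{proof}
If $E_1$ is singular, take $\mathcal I'=\emptyset$ and the single polynomial $a$ of Step 1. It satisfies $E_q(a)=0$ by Lemma~\ref{lem:psi}(i). Assume now that $E_1\succ0$, and put $Y_j=X_j^{-1}$ and $\mu=\|e^\star\|^2/n'$.

First, restrict the forms $Y_j$ to $S$. In a basis of $S$ that is orthonormal for $Y_j$, the matrix of $Y_{j+1}$ has trace at most $n'\mu$, by Lemma~\ref{lem:psi}(iii). Its determinant is thus at most $\mu^{n'}$. Ratios of determinants do not depend on the basis, so
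\[
\det(Y_J|_S)\le\mu^{n'J}\det(Y_0|_S).
\]
Some nonzero $a\in S$ therefore satisfies $a^\top Y_Ja\le\mu^J\,a^\top Y_0a$.

Second, $Y_0=E_1$, and $Y_J$ is of the form \eqref{eq:E}. By Lemma~\ref{lem:psi}(i), the ratio $a^\top Y_Ja/a^\top Y_0a$ varies by a factor of at most $(2\tau)^{2n}\le2^J$ over all nonzero $a\in\cP_n$. Its maximum is $\lambda^J$, so $\lambda\le2\mu$.

Third, the definition of $\lambda$ gives $\lambda^JX_J\succeq X_0$. By Lemma~\ref{lem:psi}(ii),
\[
\lambda\Psi(X)\succeq\sum_{j=1}^{J}\lambda^jX_j=X-X_0+\lambda^JX_J\succeq X .
\]
Consequently
\begin{equation}\label{eq:cert}
E_{q}\preceq\lambda X^{-1}\preceq 2\mu X^{-1}.
\end{equation}

Finally, choose a basis of $\cP_n$ that is orthonormal for $X^{-1}$ and contains a basis of $S$. Let $\mathcal I'$ index that basis of $S$, and $\mathcal I$ the other $k$ vectors. Then $X=\sum_ia_ia_i^\top$, which is the identity in \eqref{eq:split}. By \eqref{eq:cert}, $\sum_{i\in\mathcal I}E_q(a_i)\le2k\|e^\star\|^2/n'$, and $n'\ge32k/\varepsilon^2$.
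\end{proof}

\subsection{Cancellation of the Unknown Poles}

We need a polynomial that vanishes at $1$ and whose maximum on the disc barely exceeds its value at $0$. Such polynomials are classical \cite{Halasz,LSV}. We include a short construction with a sufficient constant.

\begin{lemma}\label{lem:halasz}
For every integer $s\ge2$ there is $h\in\cP_s$ with $h(0)=1$, $h(1)=0$ and $|h|\le e^{3/s}$ on the closed unit disc.
\end{lemma}

\begin{proof}
Let $\kappa(\theta)=|s^{-1}\sum_{j=0}^{s-1}e^{\mathrm ij\theta}|^2$. It takes values in $[0,1]$ and has mean $1/s$. For $|\theta|\le\pi/s$, the inequality $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$ gives
\[
1-\kappa(\theta)=\frac1{s^2}\sum_{j,l=0}^{s-1}\big(1-\cos((j-l)\theta)\big)\ge\frac{(s^2-1)\theta^2}{3\pi^2}\ge\frac{s^2\theta^2}{4\pi^2}.
\]
For $\pi/s\le|\theta|\le\pi$ we have $\kappa(\theta)\le(s\sin\frac{\pi}{2s})^{-2}\le\frac12$, and so $-\log(1-\kappa)\le2\kappa$. Hence
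\[
-\frac1{2\pi}\int_{-\pi}^{\pi}\log(1-\kappa)\,d\theta\le\frac1s\int_0^1\log\frac4{x^2}\,dx+\frac2s\le\frac6s .
\]
Let $h_0\in\cP_s$ be outer, with $h_0(0)>0$ and $|h_0(e^{\mathrm i\theta})|^2=1-\kappa(\theta)$. Then $h_0(1)=0$ and $|h_0|\le1$ on the disc. Jensen's formula gives $h_0(0)^2\ge e^{-6/s}$. Take $h=h_0/h_0(0)$.
\end{proof}

Put $\gamma=e^{\varepsilon/4}$, so that $e^{3k/s}\le\gamma\le1+0.3\,\varepsilon$.

\begin{proposition}\label{prop:cancel}
There are $g\in Q^{-1}\cP_d^{p\times m}$, a real scalar rational function $F$ without poles in $\D$, and $r\in\cH^p$ such that
\[
y-gu=Fe^\star+r,\qquad |F|\le\gamma\ \text{ on the circle},\qquad\|r\|\le(1+\gamma)\frac\varepsilon4\|e^\star\| .
\]
\end{proposition}

\begin{proof}
For $a\in\cP_n$ let $a^\sharp(z)=z^na(1/z)$. On the circle, $a^\sharp=z^n\bar a$. The identity in \eqref{eq:split} thus becomes the polynomial identity
\[
\sum_{i\in\mathcal I\cup\mathcal I'}a_i^\sharp a_i=q^\sharp q .
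\]

First, we define the multiplier. Set
\[
\Theta=\frac{q^\sharp}{q},\qquad K=\frac{1}{q^\sharp q}\sum_{i\in\mathcal I}a_i^\sharp a_i .
\]
On the circle, $|\Theta|=1$ and $0\le K\le1$. As $\Theta$ has no pole in $\D$, the numbers $c_j=\Theta(\alpha_j)$ satisfy $|c_j|\le1$. With $h$ from Lemma~\ref{lem:halasz}, let
\[
P(w)=\prod_{j=1}^kh(c_jw).
\]
The list $(c_j)$ is closed under conjugation, so $P\in\cP_L$. Moreover $P(0)=1$ and $|P|\le\gamma$ on the closed disc. Write $1-P(w)=wR(w)$ with $R\in\cP_{L-1}$, and define
\begin{equation}\label{eq:F}
F=(1-K)+K\,P(\Theta)=1-R(\Theta)\sum_{i\in\mathcal I}\frac{a_i^\sharp a_i}{q^2}.
\end{equation}
On the circle, the first expression is a convex combination of $1$ and $P(\Theta)$, so $|F|\le\gamma$. The second expression shows that $QF\in\cP_d$. In particular the poles of $K$ in $\D$ have disappeared.

Second, we show that
\begin{equation}\label{eq:div}
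QF\in\chi\,\cP_{d-k}.
\end{equation}
The polynomial $q^\sharp-c_jq$ has degree at most $n$ and vanishes at $\alpha_j$. Reversing its $n+1$ coefficients shows that $q-c_jq^\sharp$ is $1-\alpha_jz$ times a polynomial of degree at most $n-1$. Since $1-w$ divides $h(w)$, the polynomial $q^sh(c_j\Theta)$ is $1-\alpha_jz$ times a polynomial of degree at most $ns-1$. Multiplying over $j$ gives $q^LP(\Theta)\in\chi\,\cP_{nL-k}$. We also have $a_i\in\chi\,\cP_{n-k}$ for $i\in\mathcal I'$. The first expression in \eqref{eq:F} then yields
\[
q^\sharp\,QF=q^L\sum_{i\in\mathcal I'}a_i^\sharp a_i+q^LP(\Theta)\sum_{i\in\mathcal I}a_i^\sharp a_i\ \in\ \chi\,\cP_{d+n-k}.
\]
The polynomial $q^\sharp$ has degree exactly $n$, because $q(0)\neq0$. Its zeros lie in the closed disc, while those of $\chi$ lie outside it. So $q^\sharp$ is coprime to $\chi$, and dividing by it proves \eqref{eq:div}.

Third, for $i\in\mathcal I$ let $b_i$ attain the minimum defining $E_q(a_i)$, and let $r_i=(a_i/q)y-(b_i/q)u$. Define
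\[
g=Fg^\star+R(\Theta)\sum_{i\in\mathcal I}\frac{a_i^\sharp b_i}{q^2}.
\]
The first term lies in $Q^{-1}\cP_d^{p\times m}$ by \eqref{eq:cramer} and \eqref{eq:div}. So does the second, because $q^{L-1}R(\Theta)\in\cP_{n(L-1)}$. Writing $y=Fy+(1-F)y$ and using the second expression in \eqref{eq:F}, we obtain
\[
y-gu=Fe^\star+r,\qquad r=R(\Theta)\sum_{i\in\mathcal I}\frac{a_i^\sharp}{q}\,r_i .
\]

Finally, on the circle $|R(\Theta)|=|1-P(\Theta)|\le1+\gamma$, and the row $(a_i^\sharp/q)_{i\in\mathcal I}$ has norm at most $1$. Neither has a pole in $\D$. By \eqref{eq:vn} and \eqref{eq:split},
\[
\|r\|\le(1+\gamma)\Big(\sum_{i\in\mathcal I}\|r_i\|^2\Big)^{1/2}\le(1+\gamma)\frac\varepsilon4\|e^\star\| .\qedhere
\]
\end{proof}

\subsection{The Numerator and the Error Bound}\label{sec:rrr}

We first recall how Step 2 is solved. Let $x=((z^j/Q)u)_{j=1}^d\in\cH^{md}$. Let $\tilde x$ and $\tilde y$ be obtained by projecting each component of $x$ and $y$ onto the orthogonal complement of the components of $u$. Minimizing over $D$ leaves the objective $\|\tilde y-M\tilde x\|$. Set
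\[
\Sigma=(\langle\tilde x_i,\tilde x_j\rangle)_{ij},\qquad \bar M=(\langle\tilde y_i,\tilde x_j\rangle)_{ij}\,\Sigma^\dagger .
\]
By orthogonality,
\[
\|\tilde y-M\tilde x\|^2=\|\tilde y-\bar M\tilde x\|^2+\|(\bar M-M)\Sigma^{1/2}\|_F^2 .
\]
By the Eckart--Young theorem, a minimizer of rank at most $k$ is $M=\Pi_k\bar M$, where $\Pi_k$ projects onto the $\min(k,p)$ leading eigenvectors of $\bar M\Sigma\bar M^\top$. This is the closed form of reduced-rank regression \cite{Izenman}; see \cite[Theorem 1]{HH} for its formulation in Hilbert spaces.

Next we exhibit a good member of the family \eqref{eq:family}. Since $Q\in\cP_d$ and $Q(0)\ne0$, the function $g$ of Proposition~\ref{prop:cancel} has the form \eqref{eq:family}, except possibly for the rank constraint. Let $\Pi$ be the orthogonal projector onto the range of $C^\star$. It has rank at most $k$, so
\[
g'=\Pi g+(I-\Pi)D^\star
\]
belongs to the family. Since $(I-\Pi)D^\star=(I-\Pi)g^\star$,
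\[
y-g'u=(F\Pi+I-\Pi)e^\star+\Pi r .
\]
The matrix $F\Pi+I-\Pi$ has norm at most $\gamma$ on the circle. Using \eqref{eq:vn} and the optimality of $\hat g$,
\[
\|y-\hat gu\|\le\|y-g'u\|\le\Big(\gamma+(1+\gamma)\frac\varepsilon4\Big)\|e^\star\|\le(1+0.875\,\varepsilon)\|e^\star\| .
\]
The algorithm does not depend on $g^\star$, so taking the infimum proves the error bound.

Finally, we count states. A row or column of the form $Q^{-1}\sum_{j=1}^dv_jz^j$ is realized with $d$ states, by the companion matrix of $z^dQ(1/z)$ or its transpose. This matrix has spectral radius at most $1$ because $Q$ is outer. Realizing each column of $\hat g-D$ separately takes $md$ states. Alternatively, factor $M=M'M''$ with inner dimension $\min(k,p)$ and realize each row of the filter defined by $M''$. This takes $\min(k,p)\,d$ states. Hence $\hat g\in\cG_\ell$. The number of stages is $J+O(1)$, which completes the proof of Theorem~\ref{thm:main}. \qed

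\subsection{Finite Precision}\label{sec:bits}

Consider rational trajectories and a rational $\eta\in(0,1)$. Append a trajectory of length $n+1$ with zero input, whose only nonzero output entry equals $\eta$ and occurs at time $0$. This adds $\eta^2$ to every squared error and ensures $E_1\succeq\eta^2I$. We take $\tau=\max(T,n+1)$. By Lemma~\ref{lem:psi}(i), the logarithms of the eigenvalues of the matrices $X_j$ and $X$ are then polynomially bounded.

By Lemma~\ref{lem:psi}(ii), $\Psi$ is monotone and homogeneous. Thus
\[
e^{-\theta}X\preceq X'\preceq e^\theta X\quad\Longrightarrow\quad e^{-\theta}\Psi(X)\preceq\Psi(X')\preceq e^\theta\Psi(X),
\]
and relative rounding errors only add up along \eqref{eq:iter}. Spectral factors can be approximated to polynomially many bits in polynomial time by root finding. Such a rational approximation of $q_X$ is exactly $q_{X'}$ for a nearby $X'$, obtained by absorbing the change of $|q_X|^2$ in the first row and column of $X$.

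With relative error a small multiple of $1/J$ per stage, we therefore obtain a rational pair $(X,q_X)$ that satisfies \eqref{eq:cert} with $4\mu$ in place of $2\mu$. Nothing else about Step 1 is used in the proof. Running the algorithm with $\varepsilon/2$ absorbs this factor. It also absorbs the rounding of $\Pi_k$, since all errors are at least $\eta$. In time polynomial in the input length, $k$, $1/\varepsilon$ and $\log(1/\eta)$, we obtain a rational stable system of order $O(\ell)$ with
\[
\|y-\hat gu\|^2\le(1+\varepsilon)^2\opt_k^2+3\eta^2 .
\]

\section{Proof of Theorem~\ref{thm:hard}}\label{sec:proof2}

We use the following result of \cite{KLM}. Unless $\mathrm{FPT}=\mathrm{W}[1]$, there is no computable $f$ and no polynomial-time algorithm that, given $k$ and a graph with a dominating set of size $k$, finds a dominating set of size at most $f(k)$.

\subsection{The Trajectories}

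Take a graph on $\{1,\dots,\nu\}$, with $\nu$ larger than a constant depending on $\delta$ and $c$. Let $\Gamma(i)$ be the closed neighborhood of $i$. For $j=1,\dots,\nu$, set
\[
\Delta=\nu^{\lceil5/\delta\rceil},\quad T=(2\nu-1)\Delta+1,\quad\alpha=1+\frac{\nu^3}\Delta,\quad\alpha_j=\alpha\Big(1+\frac{j\,2^{-\nu}}{\Delta}\Big),\quad\xi_j=\Big(\frac{\alpha_j}\alpha\Big)^\Delta .
\]
Then $\alpha_j\le1+4\nu^4/T\le1+T^{\delta-1}$, and $\omega:=\alpha^\Delta\ge2^{\nu^3}$. The points $\xi_j$ lie in $[1,2]$ and are at least $2^{-\nu}$ apart. Their Lagrange polynomials $l_1,\dots,l_\nu\in\cP_{\nu-1}$ therefore have coefficients of size $2^{O(\nu^2)}$.

We take $m=\nu$ and $p=1$, and let $\mathbf e_i$ be the standard basis of $\R^\nu$. A \emph{test} is a triple $(a,i,\beta)$ with $a=\sum_va_vz^v\in\cP_{2\nu-2}$, $1\le i\le\nu$ and $\beta\in\{0,1\}$. It defines the trajectory
\[
u_{T-1-(v+1)\Delta}=a_v\,\omega^{-(v+1)}\mathbf e_i\quad(0\le v\le2\nu-2),\qquad y_{T-1-t}=\beta\alpha^{-t}\quad(0\le t\le\Delta),
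\]
all other entries being zero. The data consist of the tests
\[
(\nu^2l_jl_{j'},\,i,\,0)\quad\text{for all $i$ and $j\ne j'$},\qquad\qquad\Big(\sum_{j\in\Gamma(i)}l_j^2,\,i,\,1\Big)\quad\text{for all }i .
\]
They are rational and computable in polynomial time.

\subsection{From a Dominating Set to a System}

Given a dominating set of size $k$, assign to each vertex $i$ a member $j(i)\in\Gamma(i)$ of it. Consider the system whose impulse response from input $i$ is $\alpha_{j(i)}^t/\xi_{j(i)}$, $t\ge0$. It has a diagonal realization with one state for each value of $j(i)$. Its order is thus at most $k$, and its spectral radius is at most $1+T^{\delta-1}$.

Fix a test $(a,i,\beta)$ and write $j=j(i)$. By construction $a(\xi_j)=\beta$. The prediction at time $T-1-t$ is
\[
\alpha_j^{-t}\sum_{v:\,(v+1)\Delta\ge t}a_v\xi_j^v .
\]
For $t\le\Delta$ this equals $\beta\alpha_j^{-t}$, which differs from the label by at most $\nu2^{-\nu}$. For $t>\Delta$ the label is zero, and the prediction is at most $\omega^{-1}2^{O(\nu^2)}\le2^{-\nu}$ in absolute value. Hence $\opt_k^\delta\le2^{-\nu}\mathrm{poly}(\nu)\le1/(4c)$. An algorithm as in the theorem would return a system of order at most $f(k)$ with error at most $1/2$.

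\subsection{From a System to a Dominating Set}

Let $(A,B,C,D)$ be any system of order $\ell$ with error at most $1/2$. Put $\hat A=A^\Delta/\omega$ and $\hat B=A^{\Delta-1}B/\omega$. On the test $(a,i,\beta)$ its prediction at time $T-1$ is
\[
\Lambda_i(a)=C\,a(\hat A)\hat B\mathbf e_i,
\]
and this is within $1/2$ of $\beta$. The tests of the first kind give $|\Lambda_i(l_jl_{j'})|\le1/(2\nu^2)$ for $j\neq j'$. Those of the second kind show that every $i$ has some $j\in\Gamma(i)$ with $\Lambda_i(l_j^2)\ge1/(2\nu)$.

Let $\mathcal J$ be the set of $j$ such that $\Lambda_{i_j}(l_j^2)\ge1/(2\nu)$ for some index $i_j$. It is a dominating set and can be computed in polynomial time. The matrix
\[
\big(\Lambda_{i_{j'}}(l_jl_{j'})\big)_{j,j'\in\mathcal J}=\big(C\,l_j(\hat A)\cdot l_{j'}(\hat A)\hat B\mathbf e_{i_{j'}}\big)_{j,j'\in\mathcal J}
\]
is strictly diagonally dominant, hence invertible, and it factors through $\R^\ell$. Therefore $|\mathcal J|\le\ell\le f(k)$, which contradicts the result of \cite{KLM} unless $\mathrm{FPT}=\mathrm{W}[1]$. \qed

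\section{Conclusion}

On arbitrary data, the best stable linear dynamical system of order $k$ can be matched within a factor $1+\varepsilon$, in polynomial time, by a stable system of order $\mathrm{poly}(k/\varepsilon)$. The search over poles is replaced by a power iteration and one reduced-rank regression. This gives a distribution-free agnostic learner, as well as global guarantees for reduced-order filtering and weighted model reduction. Unless $\mathrm{FPT}=\mathrm{W}[1]$, the admissible spectral radius cannot be raised from $1+\varepsilon/T$ to $1+T^{\delta-1}$.

The returned system has more than $k$ states, and we have no lower bound matching its order. Whether $O(k)$ states suffice for a fixed $\varepsilon$ on arbitrary data is left open.

\end{document}
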